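# Rates of Sparse Minimization of the Regularized Expected Error via Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the bounds of Kůrková and Sanguineti on minimization of the regularized expected error over linear combinations of $n$ kernel functions. The minimum point is replaced with its interpolant at suitably chosen points. Pythagoras' theorem controls the uniform error of the interpolant, and the stabilizer cannot increase. The argument needs no integral representation of the minimum point, no variational norm, and no random sampling. It gives smaller constants and also covers the empirical error.

*Key words:* expected error; kernel models; interpolation; model complexity; rates of convergence

*MSC2000 subject classification:* Primary: 68Q32, 41A25; secondary: 46E22

## 1. Introduction

In regularized learning, one minimizes the sum of a mean square error and a multiple of the squared norm of a reproducing kernel Hilbert space (RKHS) (Aronszajn [1], Cucker and Smale [4]). The minimum point $f_\gamma$ may involve arbitrarily many kernel functions, so it is natural to ask how much is lost when only $n$ of them are allowed.

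Kůrková and Sanguineti answered this question for the empirical error in [10] and for the expected error in [11]; for weight decay, see Gnecco and Sanguineti [8]. The main result of [11], its Theorem 3.2, bounds the loss by a sum of terms of orders $1/n$ and $1/\sqrt n$. Its proof uses a spectral formula for $f_\gamma$, an estimate of a variational norm of $f_\gamma$, the Maurey–Jones–Barron theorem (Pisier [13], Jones [9], Barron [2]), and moduli of continuity and convexity.

Known tools shorten that route. The optimality condition gives
$$f_\gamma=\gamma^{-1}\int_X (f_\rho-f_\gamma)(x)\,K(x,\cdot)\,d\rho_X(x),$$
where $f_\rho$ is the regression function. This vector-valued integral can be discretized by Maurey's sampling or by a greedy recursion, and a quadratic expansion of the functional then gives a loss of order $1/n$. For results of this type, see Zhang [17], Shalev-Shwartz et al. [15], and Santin et al. [14, Theorem 19]. The underlying plan is still to establish a special property of $f_\gamma$ that allows its approximation in the RKHS norm.

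In this paper, we show that approximation in that norm is unnecessary. An orthogonal projection never increases the stabilizer, so only the error term needs attention, and for it uniform approximation is enough. *Every* function in the RKHS has a uniformly close projection with $n$ terms. Thus, to bound the loss, all we need to know about $f_\gamma$ is that it is no worse than the zero function.

The ingredients have precedents. The uniform estimate in Lemma 3.1 is known, in a finer form, for greedy interpolation (Wenzel et al. [16, Lemma 6 and Theorem 8]), and Cotter et al. [3] use a related sparsification for classifiers. We prove it by the energy-increment argument of Frieze and Kannan [7] and Lovász and Szegedy [12]. Comparison with a projection is also used in the analysis of Nyström methods (Della Vecchia et al. [5]). Our contribution is to combine these ideas into an elementary proof of the theorem of [11].

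The paper is organized as follows. In §2, we fix the notation. The proof is given in §3 and applied to the empirical error in §4. Section 5 is a brief discussion. An appendix, not needed for the main theorem, determines the optimal order of the loss.

## 2. The regularized expected error

Let $X\subset\mathbb R^d$ be compact, $Y\subset\mathbb R$ bounded, and $\rho$ a probability measure on $X\times Y$. We write $\rho_X$ for its marginal on $X$, and $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$ for the inner product and norm of $\mathscr L^2_{\rho_X}(X)$. Let $s_Y$ be any constant such that $|y|\le s_Y$ almost surely. The *regression function* is $f_\rho(x)=\int_Y y\,d\rho(y\mid x)$.

Let $K$ be a continuous, symmetric, positive semidefinite kernel on $X$, and $\mathscr H_K$ its RKHS. Put $K_x=K(x,\cdot)$ and $s_K=\sup_{x\in X}\sqrt{K(x,x)}$. The reproducing property $f(x)=\langle f,K_x\rangle_K$ and the Cauchy–Schwarz inequality give
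$$\|f\|_2\le\|f\|_\infty:=\sup_{x\in X}|f(x)|\le s_K\|f\|_K. \tag{1}$$

For $\gamma>0$, the *regularized expected error* is
$$\mathscr E_{\rho,\gamma,K}(f)=\int_{X\times Y}(f(x)-y)^2\,d\rho+\gamma\|f\|_K^2 .$$
Since $y-f_\rho(x)$ has conditional mean zero, this functional differs by a constant from
$$J(f)=\|f-f_\rho\|_2^2+\gamma\|f\|_K^2 .$$

We recall the standard completion of the square. By (1), $\langle f,h\rangle_2+\gamma\langle f,h\rangle_K$ is an equivalent inner product on $\mathscr H_K$. The Riesz theorem provides $f_\gamma\in\mathscr H_K$ with $\langle f_\gamma,h\rangle_2+\gamma\langle f_\gamma,h\rangle_K=\langle f_\rho,h\rangle_2$ for all $h\in\mathscr H_K$. Hence
$$J(f)-J(f_\gamma)=\|f-f_\gamma\|_2^2+\gamma\|f-f_\gamma\|_K^2, \tag{2}$$
and $f_\gamma$ is the unique minimum point.

Let $\operatorname{span}_nG_K$ be the set of linear combinations of at most $n$ of the functions $K_x$. The loss to be estimated is
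$$\Delta_n=\inf_{f\in\operatorname{span}_nG_K}\mathscr E_{\rho,\gamma,K}(f)-\mathscr E_{\rho,\gamma,K}(f_\gamma)=\inf_{f\in\operatorname{span}_nG_K}J(f)-J(f_\gamma).$$

The bounds of [11] are stated in terms of $\|f_\rho\|_{l^1}=\sum_i|c_i|$, where $f_\rho=\sum_ic_i\phi_i$ is the expansion in orthonormal eigenfunctions of the integral operator $L_K$ with kernel $K$ on $\mathscr L^2_{\rho_X}(X)$. We use only the inequalities
$$\|f_\rho\|_2\le\|f_\rho\|_{l^1},\qquad \|f_\rho\|_2\le s_Y. \tag{3}$$
They hold because $(\sum_i c_i^2)^{1/2}\le\sum_i|c_i|$ and $|f_\rho|\le s_Y$ almost everywhere.

## 3. Rates of approximate minimization

We first replace an arbitrary function with an $n$-term function that is uniformly close to it and has no larger norm.

**Lemma 3.1.** *For every $f\in\mathscr H_K$ and every positive integer $n$, there exists $g\in\operatorname{span}_nG_K$ such that*
$$\|g\|_K\le\|f\|_K\qquad\text{and}\qquad\|f-g\|_\infty\le s_K\|f\|_K/\sqrt n .$$

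*Proof.* For a finite set $S\subseteq X$, let $f_S$ be the orthogonal projection of $f$ onto $\operatorname{span}\{K_x\mid x\in S\}$. Then $\|f_S\|_K\le\|f\|_K$, and $f_S=f$ on $S$ by the reproducing property. So, for $T=S\cup\{x\}$, (1) and Pythagoras' theorem give
$$|f(x)-f_S(x)|^2=|f_T(x)-f_S(x)|^2\le s_K^2\big(\|f_T\|_K^2-\|f_S\|_K^2\big). \tag{4}$$

We may assume that $\delta=\|f\|_K^2/n$ is positive. The condition $\|f_S\|_K^2\ge|S|\,\delta$ holds for the empty set and fails whenever $|S|>n$. Take a largest set $S$ satisfying it. For every $x\notin S$, maximality gives $\|f_T\|_K^2<(|S|+1)\delta\le\|f_S\|_K^2+\delta$. By (4), $|f-f_S|^2\le s_K^2\delta$ on all of $X$, so $g=f_S$ is as required. □

Such a replacement can increase $J$ only by a controlled factor.

**Theorem 3.1.** *Let $n$ be a positive integer and $t=s_K/\sqrt{\gamma n}$. Then*
$$\Delta_n\le(t+t^2)\,\|f_\rho\|_2^2 .$$

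*Proof.* Let $f\in\mathscr H_K$, $u=\|f-f_\rho\|_2$, and $v=\sqrt\gamma\,\|f\|_K$, so that $J(f)=u^2+v^2$. The function $g$ from Lemma 3.1 satisfies $\|g-f\|_2\le tv$ and $\gamma\|g\|_K^2\le v^2$. By the triangle inequality and $2uv\le u^2+v^2$,
$$J(g)\le(u+tv)^2+v^2\le(1+t+t^2)\,J(f). \tag{5}$$
Take $f=f_\gamma$ and use $J(f_\gamma)\le J(0)=\|f_\rho\|_2^2$. □

The main theorem of [11] follows by comparing constants.

**Theorem 3.2** (Kůrková and Sanguineti [11, Theorem 3.2]). *Let $X,Y,\rho,K,\gamma$ be as in §2, $n$ a positive integer, and $\varepsilon_n>0$. Let $f_n\in\operatorname{span}_nG_K$ be a point at which $\mathscr E_{\rho,\gamma,K}$ is within $\varepsilon_n$ of its infimum over $\operatorname{span}_nG_K$. Put*
$$b=(s_K^2+\gamma)\Big(\frac{s_K}{\gamma}\Big)^2,\qquad c=\frac{s_Ks_Y}{\gamma}\Big(\frac{s_K^2}{\sqrt\gamma}+2s_K+\sqrt\gamma\Big),\qquad B_n=\frac bn\|f_\rho\|_{l^1}^2+\frac c{\sqrt n}\|f_\rho\|_{l^1}.$$
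*Then*

(i) $\Delta_n\le B_n$;

(ii) $\|f_n-f_\gamma\|_K^2\le(B_n+\varepsilon_n)/\gamma$;

(iii) $\sup_{x\in X}|f_n(x)-f_\gamma(x)|^2\le s_K^2(B_n+\varepsilon_n)/\gamma$.

*Proof.* We have $b/n\ge t^2$ and $c/\sqrt n\ge s_Yt$. So (3) gives $B_n\ge(t^2+t)\|f_\rho\|_2^2$, and (i) follows from Theorem 3.1. By (2),
$$\gamma\|f_n-f_\gamma\|_K^2\le J(f_n)-J(f_\gamma)\le\Delta_n+\varepsilon_n,$$
which gives (ii). Then (1) gives (iii). □

Thus all three estimates hold with $B_n$ replaced by $(t+t^2)\|f_\rho\|_2^2$, which is finite even when $\|f_\rho\|_{l^1}$ is not. We have not used the assumption of [11] that $\rho$ is nondegenerate, i.e., positive on nonempty open sets.

**Remark 3.1.** As in [11], we took $f_\rho$ to have an expansion in the $\phi_i$. The theorem also holds for nondegenerate $\rho$ if only eigenfunctions with positive eigenvalues are counted and $p=\sum_i\langle f_\rho,\phi_i\rangle_2\,\phi_i$ differs from $f_\rho$. In that case, the continuous function $L_K(f_\rho-p)$ vanishes almost everywhere, hence everywhere. So $f_\rho-p$ is orthogonal in $\mathscr L^2_{\rho_X}(X)$ to every $K_x$, and by (1) to $\mathscr H_K$. Replacing $f_\rho$ with $p$ therefore changes $J$ by a constant. Since $p$ satisfies (3), the same proof applies.

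## 4. Approximate minimization of the regularized empirical error

Given a sample $(x_i,y_i)$, $i=1,\dots,m$, let $\rho$ be its empirical measure and $y_{\max}=\max_i|y_i|$. Then
$$\mathscr E_{\rho,\gamma,K}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\gamma\|f\|_K^2 .$$
No measurability questions arise for this measure, so the proofs in §3 apply to any bounded kernel on any set $X$.

**Corollary 4.1.** *Let $\rho$ be the empirical measure, $s_K<\infty$, and $c$ the constant of Theorem 3.2 with $s_Y=y_{\max}$. Then estimates* (i)–(iii) *hold with $B_n$ replaced by*
$$\frac{c}{m\sqrt n}\sum_{i=1}^m|y_i| .$$

*Proof.* By Jensen's inequality, $\|f_\rho\|_2^2\le\frac1m\sum_iy_i^2\le\frac{y_{\max}}m\sum_i|y_i|$. Since $t\le s_K/\sqrt\gamma$,
$$c/\sqrt n=y_{\max}\,t\,(1+s_K/\sqrt\gamma)^2\ge y_{\max}(t+t^2).$$
Theorem 3.1 now gives (i), and (ii) and (iii) follow as before. □

This is [11, Corollary 4.1] with its term of order $1/n$ removed.

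## 5. Discussion

The estimate of the loss rests on the two inequalities (4) and (5), and both hold for every $f\in\mathscr H_K$. The quadratic identity (2) enters only in passing from values of the functional to distances from $f_\gamma$. Convexity plays no role in the replacement step. For any loss function that is $L$-Lipschitz in the predicted value, Lemma 3.1 shows that passing from $f$ to $g$ increases the regularized expected loss by at most $Ls_K\|f\|_K/\sqrt n$.

Theorem 3.1 has the same order in $n$ as the bound of [11], whose authors note that their estimates may not be tight. The faster order $1/n$, mentioned in §1, can also be obtained from (4) once the optimality condition is used.

**Proposition 5.1.** *In the setting of §2, with $t=s_K/\sqrt{\gamma n}$,*
$$\Delta_n\le5t^2\|f_\rho\|_2^2 .$$
*For all $n$, $\gamma$, and $s_K>0$ with $t\le1$, there is an example in which $\Delta_n\ge t^2\|f_\rho\|_2^2/6>0$.*

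Thus, for $\gamma n\ge s_K^2$, the worst-case loss equals $s_K^2\|f_\rho\|_2^2/(\gamma n)$ up to an absolute constant factor.

## Appendix. Proof of Proposition 5.1

The upper bound adapts the recursion for greedy algorithms of DeVore and Temlyakov [6]. Write $\Delta=\Delta_n$, $F=\|f_\rho\|_2$, and $R=\|f_\rho-f_\gamma\|_2$. We may assume $\Delta>0$, so that $F$ and $s_K$ are positive. Note that $R^2+\Delta\le J(f_\gamma)+\Delta\le J(0)=F^2$.

For a finite set $S$, put $r_S=f_\gamma-(f_\gamma)_S$ and $a_S=\gamma\|r_S\|_K^2$. Suppose that $|S|\le n$, and let $w=\|r_S\|_\infty$. By orthogonality and the equation defining $f_\gamma$,
$$a_S=\gamma\langle f_\gamma,r_S\rangle_K=\langle f_\rho-f_\gamma,r_S\rangle_2\le Rw .$$
By (2), $\Delta\le w^2+Rw$. Hence $\Delta\le(\sqrt\Delta+R)w$: this follows from the preceding inequality if $w\le\sqrt\Delta$, and is obvious otherwise. Therefore
$$a_S+\Delta\le(2R+\sqrt\Delta)\,w\le\sqrt5\,Fw .$$

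Choose $x\in X$ with $|r_S(x)|=w$, and let $T=S\cup\{x\}$. By (4), $a_S-a_T\ge\gamma w^2/s_K^2$, so
$$\frac1{a_T+\Delta}-\frac1{a_S+\Delta}\ge\frac{a_S-a_T}{(a_S+\Delta)^2}\ge\frac{\gamma}{5s_K^2F^2}.$$
Summing over $n$ such steps from $S=\emptyset$ gives $1/\Delta\ge\gamma n/(5s_K^2F^2)$, as claimed.

For the lower bound, let $X$ have $2n$ points, $Y=\{1\}$, and $\rho$ be uniform. Let $K(x,x')=s_K^2$ for $x=x'$, and $K(x,x')=0$ otherwise. Then $\|f_\rho\|_2=1$ and
$$J(f)=\frac1{2n}\sum_{x\in X}\Big((f(x)-1)^2+\frac2{t^2}f(x)^2\Big).$$
The set $\operatorname{span}_nG_K$ consists of the functions that vanish at $n$ or more points. At a point where $f$ vanishes, the summand exceeds its minimum by $t^2/(t^2+2)$. Hence $\Delta_n=t^2/(2t^2+4)$, which is at least $t^2/6$ for $t\le1$. □
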